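# Separation of Partition Inequalities with Positive Connectivity Types: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be a fixed set of positive integers with smallest element $a$. Given a graph whose nodes have connectivity types in $R$, we study the separation problem for the partition inequalities of survivable network design, which is known to be polynomial for $R=\{1,2\}$. We show that it is polynomial if all elements of $R$ are even, or if all are smaller than $3\lceil a/2\rceil$, and that it is NP-complete for every other $R$. For each finite $R$, it is also polynomial when the number of nodes of type at least $3\lceil a/2\rceil$ is bounded.

## 1. Introduction

The nodes of a communication network usually need different levels of protection against link failures. In the standard model [13], each node $u$ of a graph $G=(V,E)$ has a *connectivity type* $r(u)$. One looks for a cheapest subgraph that contains $\min\{r(u),r(v)\}$ edge-disjoint paths between any two nodes $u$ and $v$. The partition inequalities of Grötschel, Monma and Stoer are among the main cutting planes for this problem.

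Their separation problem is NP-hard for general types $r\in\mathbb Z_+^V$, where type 0 is allowed [12]. When all types equal 1 it is polynomial, by the work of Cunningham [9] and Barahona [2]. Kerivin and Mahjoub [16] extended this to types 1 and 2, and Barahona and Kerivin [4] solved that case with $O(|V|^4)$ minimum cut computations. Their method minimizes over the partitions that separate two given terminals. They also proved that the same minimization with three terminals is NP-hard.

In this paper we ask which sets of positive types can take the place of $\{1,2\}$, and we give a complete answer. If all types are even, the partition inequalities follow from the cut inequalities. For every other set, with smallest element $a$, separation is polynomial if all types are below $3\lceil a/2\rceil$, and NP-complete otherwise. Hence $\{1,2\}$ is the first in a sequence of tractable sets

$$\{1,2\},\quad \{3,4,5\},\quad \{5,\dots,8\},\quad \{7,\dots,11\},\quad\dots$$

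while $\{1,3\}$, $\{2,3\}$ and $\{1,4\}$ are already hard. The tractable cases include the $k$-edge-connected spanning subgraph problem for odd $k\ge 3$ (see [6] for a branch-and-cut study). We know of no earlier exact polynomial separation algorithm even for that case.

Section 2 recalls the inequalities and states the results. Section 3 gives the algorithm when all types are at least 2. Section 4 treats nodes of type 1, and shows that the three-terminal obstacle of [4] disappears if the vector satisfies the spanning tree inequalities and the threshold is bounded. Section 5 proves NP-completeness, and Section 6 contains some final remarks.

We end this section with notation. Graphs are undirected and may have parallel edges, and $n=|V|\ge2$. For $W\subseteq V$, the set $\delta(W)$ consists of the edges with exactly one end in $W$, and $E(W)$ of those with both ends in $W$. For a partition $\Pi=\{V_1,\dots,V_p\}$ of $V$, the set $\delta(\Pi)$ consists of the edges between different parts. We write $x(F)=\sum_{e\in F}x(e)$, and $x(X,Y)$ for the weight of the edges between disjoint node sets $X$ and $Y$.

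A set $A$ *splits* $B$ if both $B\cap A$ and $B\setminus A$ are nonempty. Two sets *overlap* if each splits the other, and they *cross* if in addition their union is not $V$. Crossing sets define four *quadrants*. The quadrant $A\cap B$ is *opposite* to $V\setminus(A\cup B)$, and $A\setminus B$ is opposite to $B\setminus A$. The *intersection graph* of a family of sets joins the members that intersect, and its *overlap graph* joins those that overlap. A graph is *chordal* if it has no chordless cycle of length at least 4.

## 2. Partition inequalities

### 2.1. Preliminaries

From now on all types are positive. For $\emptyset\ne W\subsetneq V$, let $r(W)=\max\{r(u):u\in W\}$ and

$$\operatorname{con}(W)=\min\{r(W),r(V\setminus W)\}=\max_{u\in W,\ v\notin W}\min\{r(u),r(v)\}.\tag{1}$$

The *cut inequalities* are

$$x(\delta(W))\ge \operatorname{con}(W).\tag{2}$$

They are separated by computing a minimum cut between each pair of nodes.

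For a partition $\Pi=\{V_1,\dots,V_p\}$ with $p\ge2$, let $I_1=\{i:\operatorname{con}(V_i)=1\}$ and $I_2=\{i:\operatorname{con}(V_i)\ge2\}$. The *partition inequality* [13] is

$$x(\delta(\Pi))\ge\begin{cases}p-1&\text{if }I_2=\emptyset,\\[2pt] \left\lceil\frac12\sum_{i\in I_2}\operatorname{con}(V_i)\right\rceil+|I_1|&\text{otherwise.}\end{cases}\tag{3}$$

For $p=2$ this is (2), and for types 1 and 2 it is the inequality studied in [4,16]. With $c(W)=\max\{2,\operatorname{con}(W)\}$, the right-hand side of (3) is at most

$$\Big\lceil\tfrac12\sum_{i=1}^p c(V_i)\Big\rceil,\tag{4}$$

with equality if $I_2\neq\emptyset$. Each inequality (3) implies the corresponding *spanning tree inequality*

$$x(\delta(\Pi))\ge p-1.\tag{5}$$

Inequalities (5) can be separated in polynomial time [2,9]. Baïou, Barahona and Mahjoub [1] extended this to every right-hand side that is an affine function of $p$. Because of the rounding, their result does not cover (3) even when all types equal 3.

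### 2.2. The results

For a nonempty set $R$ of positive integers, let $\mathrm{SEP}(R)$ be the following problem. Given $G$, $r\in R^V$ and $\bar x\in\mathbb Q_+^E$, decide whether $\bar x$ violates an inequality (3). Our algorithms are deterministic and return a violated inequality when there is one.

**Theorem 1.** *Let $R$ be a nonempty set of positive integers and $a=\min R$. If all elements of $R$ are even, or all are smaller than $3\lceil a/2\rceil$, then $\mathrm{SEP}(R)$ is solvable in polynomial time. Otherwise it is NP-complete, even for vectors that satisfy all cut inequalities.*

The positive part follows from a more general statement. For a given instance put

$$h=\Big\lceil\tfrac12\min_{u\in V}r(u)\Big\rceil .$$

Call a node $v$ *high* if $r(v)\ge3h$, and let

$$\kappa=\Big\lceil\frac1h\sum_{v\text{ high}}r(v)\Big\rceil .$$

We denote the size of the input by $L$.

**Theorem 2.** *For arbitrary positive types, inequalities (3) can be separated in time $n^{O(\kappa)}L^{O(1)}$.*

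If all elements of $R$ are smaller than $3\lceil a/2\rceil$, then $\kappa=0$ in every instance. If all are even, then (3) is half the sum of the cut inequalities of the parts. So it remains to prove Theorem 2 and the NP-completeness.

## 3. Types at least two

In this section we prove Theorem 2 when $r(u)\ge2$ for all $u$.

### 3.1. Preliminary tests

We first test the cut inequalities, and stop if one is violated. We may then assume that every *slack*

$$s(W)=\bar x(\delta(W))-\operatorname{con}(W)$$

is nonnegative. The following is the usual criterion for $\{0,\frac12\}$-cuts [7].

**Lemma 1.** *The inequality of $\Pi$ is violated if and only if $\sum_i\operatorname{con}(V_i)$ is odd and $\sum_i s(V_i)<1$.*

*Proof.* We have $I_1=\emptyset$ and $2\bar x(\delta(\Pi))=\sum_i\operatorname{con}(V_i)+\sum_i s(V_i)$. $\square$

If the minimum cut of a graph has weight $\lambda>0$ and $\alpha$ is a positive integer, then at most $n^{2\alpha}$ cuts have weight at most $\alpha\lambda$ [15]. Moreover, cuts can be listed by increasing weight with polynomial delay [21]. Here $\lambda\ge h$. Therefore the family

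$$\mathcal N(t)=\{W: s(W)<1,\ \operatorname{con}(W)\le t\}$$

has at most $2n^{2\lceil (t+1)/h\rceil}$ members, and it can be listed in time equal to this bound times a polynomial.

By Lemma 1, all parts of a violated partition lie in $\mathcal N(\max r)$. Since $\max r+1\le(\kappa+3)h$, we can test all inequalities with $p=3$ within the time allowed by Theorem 2. Again we stop if one is violated. *For the rest of this section, $\bar x$ satisfies all inequalities (3) with $p\le3$.*

The next lemma is a standard uncrossing property.

**Lemma 2.** *If $A$ and $B$ cross, they have two opposite quadrants $X,X'$ with $s(X)+s(X')\le s(A)+s(B)$.*

*Proof.* Taking complements if needed, assume that some node of largest type is outside $A\cup B$. Then $\operatorname{con}(W)=r(W)$ for all nonempty $W\subseteq A\cup B$. Assume also $r(A)\ge r(B)$.

If $r(A\cap B)=r(B)$, take $X=A\cap B$ and $X'=V\setminus(A\cup B)$. Otherwise $r(A\setminus B)=r(A)$ and $r(B\setminus A)=r(B)$, and we take these two quadrants. In both cases $\operatorname{con}(X)+\operatorname{con}(X')=\operatorname{con}(A)+\operatorname{con}(B)$. Since $\bar x\ge0$, we also have $\bar x(\delta(X))+\bar x(\delta(X'))\le\bar x(\delta(A))+\bar x(\delta(B))$. $\square$

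**Lemma 3.** *If $W\subsetneq V$ is the disjoint union of nonempty sets $X$ and $Y$, then $\bar x(X,Y)\ge h-s(W)$.*

*Proof.* By (1), one of $\operatorname{con}(X)$ and $\operatorname{con}(Y)$ is at least $\operatorname{con}(W)$. The other is at least $\min r$. So the inequality of $\{X,Y,V\setminus W\}$ gives

$$\bar x(X,Y)+\bar x(\delta(W))\ge\left\lceil\tfrac12\big(2\operatorname{con}(W)+\min r\big)\right\rceil=\operatorname{con}(W)+h.\qquad\square$$

### 3.2. Light sets

Call $W$ *light* if $\operatorname{con}(W)\le 3h-1$ and $s(W)<\frac14$. The complement of a light set is light, and there are at most $2n^6$ light sets. If $W$ is light, then by the definition and Lemma 3,

$$\bar x(\delta(W))<3h-\tfrac34,\tag{6}$$

$$\bar x(\delta(A)\cap E(W))>h-\tfrac14\quad\text{for every set $A$ that splits }W.\tag{7}$$

Benczúr and Goemans [5] describe the cuts within a factor $6/5$ of the minimum by excluding small configurations and studying connected families of crossing cuts. We follow this plan, and Lemma 4 is the analogue of their exclusion of combs. Their description does not apply directly, since a light cut may weigh more than $6/5$ times the minimum.

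**Lemma 4.** *If a light set $A$ splits three light sets $B_1,B_2,B_3$, then it splits $B_i\cap B_j$ for some $i\ne j$.*

*Proof.* Otherwise the three edge sets $\delta(A)\cap E(B_i)$ are pairwise disjoint. Then (7) gives $\bar x(\delta(A))>3h-\frac34$, contradicting (6). $\square$

**Lemma 5.** *For any three light sets, one of the eight regions of their Venn diagram is empty.*

*Proof.* Suppose that all regions of $A_1,A_2,A_3$ are nonempty. View them as the corners of a cube, whose six faces are the sets $A_i$ and their complements. Let $w$ be the total weight of the edges of $G$ that join different regions. Each such edge lies in some $\delta(A_i)$, so (6) gives $w<9h-\frac94$.

Let $\{i,j,l\}=\{1,2,3\}$. The quadrants of $A_j$ and $A_l$ are the four cube edges of direction $i$. By Lemma 2, two opposite ones have total slack less than $\frac12$, and we *mark* these two. We also mark each edge of $G$ that joins the two corners of a marked cube edge. By Lemma 3, the marked edges of $G$ weigh more than $2h-\frac12$ in each direction, and hence more than $6h-\frac32$ in total.

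Each face contains exactly two marked cube edges, one in each of its two directions. They share a corner, so one corner of the face lies on neither. The edges of $G$ from this corner to the rest of the face are unmarked, and by (7) they weigh more than $h-\frac14$. Two distinct corners lie in at most two common faces. Summing over the six faces, the unmarked edges between different regions therefore weigh more than $3h-\frac34$.

Thus $w>9h-\frac94$, a contradiction. $\square$

The algorithm rests on the following consequence.

**Lemma 6.** *Let $\mathcal C$ be a family of light sets whose union is not $V$ and whose overlap graph is connected. For any $W_0\in\mathcal C$, the members of $\mathcal C$ disjoint from $W_0$ have a chordal intersection graph.*

*Proof.* Suppose that $A_1,\dots,A_m$, with $m\ge4$, is a chordless cycle of members disjoint from $W_0$. Each $A_i$ splits its two neighbours on the cycle. Let $Z=A_1\cup\dots\cup A_m$.

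The set $A_1$ splits $Z$ and $W_0$ does not. On a path between them in the overlap graph we find overlapping sets $B,B'$ such that $B'$ splits $Z$ and $B$ does not. These two sets cross. Let $Q$ be the one of $B$ and $V\setminus B$ that is disjoint from $Z$. Then $Q$ is light and is split by $B'$.

Since consecutive sets of the cycle intersect, $B'$ splits some $A_i$. It cannot split two disjoint ones, because together with $Q$ they would contradict Lemma 4. After renumbering, $B'$ splits $A_1$ and none of $A_3,\dots,A_m$. Then one of $B'$ and $V\setminus B'$ is disjoint from $A_3\cup\dots\cup A_m$. Call it $S$. The set $S$ is light, and it splits both $A_1$ and $Q$.

We apply Lemma 4 three times.

* The set $A_1$ splits $A_m$ and $A_2$. It also splits $S$, because $S$ meets both $A_1$ and $Q$. As $A_m$ is disjoint from $A_2$ and $S$, the set $A_1$ splits $A_2\cap S$.
* In particular $S$ meets $A_2$, so $A_2$ splits $S$, as well as $A_1$ and $A_3$. As $A_3$ is disjoint from $A_1$ and $S$, the set $A_2$ splits $A_1\cap S$.
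* The set $S$ splits $Q$ and $A_1$. It also splits $A_2$, because $A_2$ meets $A_3$. As $Q$ is disjoint from $A_1$ and $A_2$, the set $S$ splits $A_1\cap A_2$.

Hence the four regions of the Venn diagram of $A_1,A_2,S$ that lie in at least two of these sets are nonempty. The three regions that lie in exactly one contain, respectively, the nonempty sets $A_1\cap A_m$, $A_2\cap A_3$ and $S\cap Q$. The last region contains $Q\setminus S\neq\emptyset$. This contradicts Lemma 5. $\square$

### 3.3. The algorithm

The *cost* of a family of disjoint sets is the sum of their slacks, and its *parity* is the sum of their values $\operatorname{con}$ modulo 2. For $\emptyset\neq U\subsetneq V$ and $\pi\in\{0,1\}$, let $\mu_\pi(U)$ be the least cost of a partition of $U$ into light sets that has parity $\pi$. It is $\infty$ if there is no such partition.

**Lemma 7.** *The values $\mu_0(U)$ and $\mu_1(U)$, and partitions attaining the finite ones, can be computed in polynomial time.*

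*Proof.* The partition $\{U\}$ is examined directly. All other candidates use only the family $\mathcal F$ of light sets properly contained in $U$, and we may assume that $\mathcal F$ covers $U$. We shall divide $U$ into at least two disjoint sets and make one recursive call for each. So there are fewer than $2n$ calls in all.

If the intersection graph of $\mathcal F$ is disconnected, we solve the problem on the union of each component. We then combine the answers one by one, keeping the best solution of each parity.

Suppose now that it is connected. Then the maximal members of $\mathcal F$ also have a connected intersection graph, and two of them that intersect must overlap. So they all lie in one component $\mathcal C$ of the overlap graph of $\mathcal F$, and $\mathcal C$ covers $U$. Divide $U$ into *cells*, two nodes being in the same cell if they belong to the same members of $\mathcal C$. There are at least two cells, and we solve the problem on each.

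Every $A\in\mathcal F\setminus\mathcal C$ lies within a cell. Indeed, $A$ overlaps no member of $\mathcal C$. If it contained some $C\in\mathcal C$, it would also contain every member that overlaps $C$. By connectivity it would then contain $U$, which is impossible. So each member of $\mathcal C$ either contains $A$ or is disjoint from it.

Consequently, a partition of $U$ into members of $\mathcal F$ consists of some disjoint members of $\mathcal C$, together with a partition into light sets of each cell that they leave uncovered. Partitions that use no member of $\mathcal C$ are handled as in the disconnected case. For the others, we try each $W_0\in\mathcal C$ as a part, and create the following *pieces*:

* each $C\in\mathcal C$ disjoint from $W_0$, with cost $s(C)$ and the parity of $\operatorname{con}(C)$;
* for each cell $Y$ disjoint from $W_0$ and each $\pi$ with $\mu_\pi(Y)<\infty$, a copy of $Y$ with cost $\mu_\pi(Y)$ and parity $\pi$.

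For each total parity, we need a cheapest partition of $U\setminus W_0$ into pieces. All pieces that meet a cell contain it, so a piece of the second kind lies on no chordless cycle of length at least 4. By Lemma 6, the intersection graph of the pieces is chordal.

Give each piece $X$ the weight $M|X|$ minus its cost, where $M$ exceeds the sum of all costs. If a partition of the required parity exists, then a maximum weight stable set of that parity is a cheapest one.

A chordal graph has a tree decomposition whose bags are cliques, and it can be found in polynomial time [10]. A stable set has at most one element in each bag. So the required stable set is found by the usual dynamic program, whose state records this element, if any, and the parity accumulated in the subtree. $\square$

*Proof of Theorem 2 for types at least two.* Let $\Pi$ be a violated partition. Let $\Pi_0$ consist of its parts that are not light, or of any one part if all are light.

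A part with $\operatorname{con}\ge3h$ belongs to $\mathcal N(r(v))$ for some high node $v$ that it contains. By Lemma 1, at most three parts have slack at least $\frac14$. So $\Pi_0$ is obtained by choosing at most one member of $\mathcal N(r(v))$ for each high node $v$, and at most three members of $\mathcal N(3h-1)$. There are $n^{O(\kappa+1)}$ such choices.

For each nonempty choice of pairwise disjoint sets, let $U$ be the set of uncovered nodes. If $U\neq\emptyset$, complete the choice with each partition of $U$ given by Lemma 7. Test the resulting inequalities. When the choice is $\Pi_0$, one of the tested partitions has the parity of $\Pi$ and no larger cost. By Lemma 1 it is violated. $\square$

## 4. Nodes of type one

With nodes of type 1, the parts of a violated partition may have large slack, so a different method is needed. We first solve a problem with terminals. A partition $\Pi$ of $V$ *induces* on $T\subseteq V$ the partition formed by the nonempty sets $V_i\cap T$.

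**Theorem 3.** *Suppose that $\bar x\ge0$ satisfies (5). Let $\mathcal T$ be a partition of a set $T\subseteq V$, and let $\gamma\ge0$ be an integer. In time $n^{3\gamma}L^{O(1)}$ one can find a partition $\Pi$ that induces $\mathcal T$ and has $\bar x(\delta(\Pi))<|\Pi|+\gamma$, or decide that none exists.*

The number of terminals is arbitrary here. In contrast, minimizing $\bar x(\delta(\Pi))-|\Pi|$ with no bound on the optimum is NP-hard for three terminals [4].

The proof uses tree packings, as Karger [14] and Thorup [19] do for minimum cuts and $k$-cuts. By the theorem of Tutte [20] and Nash-Williams [18], a vector $\bar x\geq 0$ satisfying (5) dominates a convex combination of incidence vectors of spanning trees $F_1,\dots,F_l$. Such a combination can be found in polynomial time [3].

**Lemma 8.** *If $\bar x(\delta(\Pi))<|\Pi|+\gamma$, then the complete graph on $V$ has a spanning tree $F$ in which every part of $\Pi$ is connected, and which arises from some $F_j$ by replacing at most $\gamma$ edges.*

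*Proof.* Let $p=|\Pi|$. By averaging, some $F_j$ has at most $p+\gamma-1$ edges in $\delta(\Pi)$. Deleting them leaves at most $p+\gamma$ components, each inside a part. At most $\gamma$ new edges turn this forest into one whose components are the parts. Complete it to a spanning tree with edges of $F_j$. $\square$

Given a tree $F$ on $V$, call a set $W$ *admissible* if it is connected in $F$ and $W\cap T\in\mathcal T\cup\{\emptyset\}$.

**Lemma 9.** *The minimum of $\bar x(\delta(\Pi))-|\Pi|$ over the partitions of $V$ into admissible sets can be found with $O(n^2)$ minimum cut computations.*

*Proof.* Root $F$ at any node. Let $u^+$ denote the parent of $u$, and let $V_v$ consist of $v$ and its descendants. Let $\phi(v)$ be the minimum of $\sum_W(\bar x(\delta(W))-2)$ over the partitions of $V_v$ into admissible sets $W$, or $\infty$ if there is none. At the root, $\phi$ is twice the required value. Considering the part that contains $v$, we get

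$$\phi(v)=\min_W\Big\{\bar x(\delta(W))-2+\sum_{u\notin W,\ u^+\in W}\phi(u)\Big\},$$

where $W$ ranges over the admissible sets with $v\in W\subseteq V_v$.

We evaluate this from the leaves upward, trying each possible value of $W\cap T$. Let $\chi$ be the incidence vector of $W$. Some of its entries are fixed, and connectivity says that $\chi(u)\le\chi(u^+)$ for $u\in V_v\setminus\{v\}$. If $\phi(u)=\infty$, we also require $\chi(u^+)\le\chi(u)$.

Under these constraints the last sum equals $\sum_u\phi(u)(\chi(u^+)-\chi(u))$, taken over the nodes $u\in V_v\setminus\{v\}$ with finite $\phi(u)$. This is linear in $\chi$. Minimizing a cut function plus a linear function is a minimum $st$-cut problem, as in [4, Lemma 5], and the constraints are imposed by arcs of infinite capacity. $\square$

*Proof of Theorem 3.* Each $F_j$ gives $O(n^{3\gamma})$ trees by replacing at most $\gamma$ edges. Apply Lemma 9 to each of them. Every partition found induces $\mathcal T$. By Lemma 8, if a partition with the required properties exists, then one is found. $\square$

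*Proof of Theorem 2 when some node has type one.* Here $h=1$, the high nodes are those of type at least 3, and $\kappa$ is the sum of their types. We first test (5), since a partition that violates (5) also violates (3). If (5) holds, a violated partition has $I_2\ne\emptyset$, so it separates two nodes $t_1,t_2$ of type at least 2.

Let $T$ consist of $t_1$, $t_2$ and the high nodes. We enumerate all choices of $t_1,t_2$ and all partitions $\mathcal T$ of $T$ that separate them. There are $n^{O(\kappa+1)}$ cases. By (4), any partition that induces $\mathcal T$ has right-hand side $p+\gamma$, where

$$\gamma=\Big\lceil\tfrac12\sum_i\big(c(V_i)-2\big)\Big\rceil .$$

By (1), the value $c(W)$ depends only on which high nodes lie in $W$. It equals 2 if there are none, and is at most $r(W)$ otherwise. So $\gamma$ depends only on $\mathcal T$, and $0\le\gamma\le\kappa$. Theorem 3 now settles each case. $\square$

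## 5. The NP-complete cases

In this section $R$ contains an odd number and a number at least $3h$, where $h=\lceil a/2\rceil$. Choose $b,k\in R$ with $b\ge3h$, $k$ odd and $k\le b$. If $b$ is odd, take $k=b$. Thus either $k\ge3$, or $k=a=1$ and $b$ is even.

The problem $\mathrm{SEP}(R)$ is clearly in NP. Let $H_0$ be a simple cubic graph with $\nu$ nodes, and let $\tau$ be the least number of edges whose deletion makes it bipartite. Deciding whether $\tau\le q$ for a given integer $q\ge0$ is NP-complete [22].

We build a vector $\bar x=x^0+x^1$. The term $x^0$ restricts the shape of a violated partition, and $x^1$ encodes $\tau$.

### 5.1. The construction

Let $H$ arise from $H_0$ by replacing each edge with a path of three edges. It has $\nu$ nodes of degree 3 and $3\nu$ nodes of degree 2. If $e_H(S)$ is the number of edges of $H$ inside a node set $S$, then

$$2e_H(S)\le3|S|-4\qquad\text{whenever }|S|\ge2.\tag{8}$$

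Indeed, if $S$ induces a forest, then $2e_H(S)\le2|S|-2$. Otherwise $S$ contains at least six nodes of degree 2.

Put

$$N=4\Big(k+\tfrac12+\sum_{t\in V(H)}\big(b-h\deg t\big)\Big).$$

This is an even integer, and $N\ge6$. Let $G$ be the complete graph on the following nodes:

* the nodes of $H$, of type $b$;
* one node of type $a$ for each edge of $H$, called a *link*;
* a set $D$ of $N$ nodes of type $b$;
* one node $z$ of type $k$.

For $t\in V(H)$, a link $e$ incident with $t$ in $H$, and distinct $d,d'\in D$, set

$$x^0(te)=h,\qquad x^0(td)=\frac{b-h\deg t}{N},\qquad x^0(zd)=\frac{k+\frac12}{N},\qquad x^0(dd')=\frac{b-\frac14}{N-1}.$$

All other entries are zero. The condition $b\ge3h$ is exactly what makes $x^0$ nonnegative. Each node of $D$ sends weight $\frac14$ out of $D$.

Define $g(W)=x^0(\delta(W))-c(W)$, and note that $g(W)=g(V\setminus W)$. Call a set *basic* if it is a singleton, or has the form $\{t\}\cup J$ with $t\in V(H)$ and $J$ a set of links incident with $t$. For these sets,

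$$g(\{d\})=g(\{t\}\cup J)=0,\qquad g(\{e\})=2h-\max\{2,a\}\in\{0,1\},$$

$$g(\{z\})=\begin{cases}\ \ \frac12&\text{if }k\ge3,\\-\frac12&\text{if }k=1.\end{cases}$$

**Lemma 10.** *Let $\emptyset\neq W\subsetneq V$. If neither $W$ nor its complement is basic, then $g(W)\ge1$.*

*Proof.* We may assume $|W\cap D|\le N/2$. Note that $c(W)\le b$.

*Case 1: $W$ is disjoint from $D\cup\{z\}$.* Let $S=W\cap V(H)$, and let $\ell$ be the number of links in $W$ with no end in $S$. If $S=\emptyset$, then $\ell\ge2$ and $g(W)\ge2h\ell-2h\ge2$.

Suppose $S\ne\emptyset$. Each edge of $H$ with exactly one end in $S$ contributes $h$ to the cut, whether or not its link is in $W$. Adding the edges to $D$ and those at the $\ell$ links, we get $x^0(\delta(W))\ge b|S|-2h\,e_H(S)+2h\ell$. Hence

$$g(W)\ge h\big(3|S|-3-2e_H(S)+2\ell\big).$$

If $|S|\ge2$, this is at least 1 by (8). If $|S|=1$, then $\ell\ge1$ because $W$ is not basic, and again $g(W)\geq 1$.

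Together with the values on basic sets, this shows that $x^0(\delta(W'))\ge c(W')\ge2$ for every nonempty $W'$ disjoint from $D\cup\{z\}$.

*Case 2: $W=W'\cup\{z\}$ with $W'$ as above.* Then $x^0(\delta(W))\ge c(W')+k+\frac12$ and $c(W)=\max\{c(W'),k\}$. So $g(W)\ge\frac32$.

*Case 3: $W\cap D=\{d\}$.* The set $W\setminus\{d\}$ is nonempty, and by the above its cut weighs at least $\frac32$. Hence $x^0(\delta(W))\ge b+\frac32-2\cdot\frac14=b+1$.

*Case 4: $|W\cap D|\ge2$.* The edges inside $D$ contribute at least

$$2(N-2)\,\frac{b-\frac14}{N-1}\ge\tfrac85\big(b-\tfrac14\big)\ge b+1$$

to the cut, since $N\ge6$ and $b\ge3$. $\square$

In particular $x^0$ satisfies all cut inequalities, since only the cut $\delta(\{z\})$ can have $g<0$, and it weighs $k+\frac12$.

Call a partition *standard* if all its parts are basic, and every part that is a single link has $c=2h$.

**Lemma 11.** *The vector $x^0$ violates the inequality of $\Pi$ if and only if $\Pi$ is standard. In that case the violation is exactly $\frac14$.*

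*Proof.* Let $\pi\in\{0,1\}$ be the parity of $\sum_i c(V_i)$. By (4), the violation is at most

$$\tfrac12\Big(\pi-\sum_i g(V_i)\Big),\tag{9}$$

with equality if $I_2\ne\emptyset$.

Suppose that $\Pi$ is standard. Besides $\{z\}$, it has $4\nu+N$ parts with $c=b$, which is an even number of parts, and some single links with $c=2h$. All of these have $g=0$. If $k\ge3$, then $\pi=1$ and $g(\{z\})=\frac12$. If $k=1$, then $\pi=0$ and $g(\{z\})=-\frac12$. In both cases the violation is $\frac14$.

Conversely, suppose that $\Pi$ is violated. Then $p\ge3$, so $V\setminus\{z\}$ is not a part, and (9) is positive. If $k\ge3$, all values of $g$ are nonnegative, so $\pi=1$. If $k=1$, all values of $c$ are even, so $\pi=0$ and $\{z\}$ must be a part. In both cases every part has $g<1$. By Lemma 10 each part is basic or the complement of a basic set. Moreover, each part that is a single link has $c=2h$.

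Suppose that some part is $V\setminus B$ with $B$ basic. Since $p\ge3$, we have $B=\{t\}\cup J$. The other parts lie in $B$ and so miss $D$, which forces them to be basic. One contains $t$ and the rest are single links. Then $\sum_i c(V_i)=2b+2h(p-2)$ is even and $\{z\}$ is not a part. This is impossible in both cases, so $\Pi$ is standard. $\square$

### 5.2. The reduction

Let $\varepsilon=1/(18\nu+4q+2)$. For two links $e,e'$ with a common end $t$, set $x^1(ee')=\varepsilon$ if $t$ has degree 3, and $x^1(ee')=2\varepsilon$ if $t$ has degree 2. All other entries are zero, so $x^1(E)=9\nu\varepsilon$.

**Lemma 12.** *The minimum of $x^1(\delta(\Pi))$ over the standard partitions is $\varepsilon(\frac92\nu+\tau)$.*

*Proof.* Merging a single link into the part of one of its ends does not increase $x^1(\delta(\Pi))$. So we may assume that every link is in the part of one of its ends. Such partitions correspond to the orientations of $H$, each link being placed with its head. If $j(t)$ is the indegree of $t$, the weight inside the parts is $\varepsilon\Gamma$, where

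$$\Gamma=\sum_{\deg t=3}\binom{j(t)}2+2\,\big|\{t:\deg t=2,\ j(t)=2\}\big|.$$

We have to maximize $\Gamma$. Consider the path $t,u,u',t'$ that replaces an edge $tt'$ of $H_0$. At most one of $u,u'$ has indegree 2. If neither does, direct both edges at $u'$ toward $u'$. This gains 2 at $u'$, loses at most 2 at $t'$, and loses nothing at $u$. So by symmetry we may assume $j(u')=2$. Directing the edge $ut$ toward $t$ then loses nothing.

Thus we may restrict to orientations in which each path contributes 2 at its inner nodes and enters exactly one of its ends. These correspond to the orientations of $H_0$. For $0\le j\le 3$, the number $\binom j2$ equals $j$ if $j\in\{0,3\}$, and $j-1$ otherwise. Since $H_0$ has $\frac32\nu$ edges,

$$\max\Gamma=3\nu+\tfrac12\nu+\beta,$$

where $\beta$ is the largest total number of sources and sinks in an orientation of $H_0$.

The sources and the sinks form two disjoint stable sets. Conversely, any two disjoint stable sets can be made sources and sinks. So $\beta$ is the largest order of an induced bipartite subgraph of $H_0$.

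For cubic graphs it is known that $\beta=\nu-\tau$ [8], and we recall the argument. Deleting one end of each of the $\tau$ edges gives $\beta\ge\nu-\tau$. Conversely, the $\nu-\beta$ missing nodes can be put back one at a time, each on a side that contains at most one of its neighbours. This gives $\tau\le\nu-\beta$.

Therefore $\max\Gamma=\frac92\nu-\tau$, and the lemma follows from $x^1(E)=9\nu\varepsilon$. $\square$

*Proof of Theorem 1.* Only the hardness remains. The vector $\bar x=x^0+x^1$ is constructed in polynomial time and satisfies all cut inequalities. Since $x^1\ge0$, Lemma 11 shows that $\bar x$ violates the inequality of $\Pi$ exactly when $\Pi$ is standard and $x^1(\delta(\Pi))<\frac14$. By Lemma 12, such a partition exists if and only if

$$18\nu+4\tau<18\nu+4q+2,$$

that is, if and only if $\tau\le q$. $\square$

## 6. Final remarks

We have determined the complexity of separating the partition inequalities for every set of positive connectivity types. The number $3h$ plays the same role in both directions. Splitting a tight set uses weight at least $h$, so a cut of weight below $3h$ cannot split three disjoint tight sets. At $3h$ it can, and the tight sets can then encode a cubic graph.

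The weights in Section 5 are at most $b$. Replacing each edge by $b$ parallel edges that share its weight gives hard instances with $0\le\bar x\le1$. By the equivalence of separation and optimization [11], linear optimization over the polytope defined by (3) and $0\le x\le1$ is therefore polynomial in the tractable cases of Theorem 1, and NP-hard under Turing reductions in the others.

The hardness concerns the class (3) itself, and a stronger relaxation may still be tractable. For instance, when every type is 1 or even, the directed formulation studied by Magnanti and Raghavan [17] implies (3).

We do not know whether the factor $n^{O(\kappa)}$ in Theorem 2 can be replaced by a function of $\kappa$ alone.
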